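# What an accurate learned differential equation has learned: state recovery and long-time accuracy for minimal-order models of stable systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Model order reduction; System identification; Neural differential equations; Minimal realizations; Long-time accuracy

## Abstract

We study differential equation models, such as those defined by neural networks, whose output is within $\varepsilon$ of that of a high-fidelity system for all inputs on a finite time interval. Our estimates do not depend on the size or the Lipschitz constants of the model. Let the system have $N$ states, start from an equilibrium that uniformly attracts its bounded reachable set, and have a controllable and observable linearization there. For small $\varepsilon$ and a long enough interval, we prove that the model has at least $N$ states. Outside a final window of fixed length, a smooth decoder turns its trajectories into solutions of the true equation with integrated residual $O(\varepsilon)$ per unit time. If the model has exactly $N$ states, a single homeomorphism carries its state to the true state with error $O(\varepsilon)$. If the system is also contracting, such a model remains $O(\varepsilon)$-accurate for all times, along trajectories that stay in a prescribed compact subset of the reachable set. One spare state destroys this guarantee. We also prove state recovery and long-time bounds for models with $n\ll N$ states, in regions where $n$ observable features can be steered independently.

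## 1. Introduction

A learned differential equation is fitted to input-output records of limited duration. It is then run for much longer, and its internal variables are read as a description of the system. The fit does not obviously justify either practice.

Consider a high-fidelity (HF) model

$$\dot X=F(X,u),\qquad X(0)=X_0\in\mathbb R^N,\qquad y=G(X),\tag{1}$$

and a learned model

$$\dot x=f(x,u),\qquad x(0)=x_0\in\mathbb R^n,\qquad \tilde y=g(x).\tag{2}$$

Regazzoni, Dedè and Quarteroni [1] represent $f$ and $g$ by artificial neural networks and train them without observing $X$. They prove that networks with $n=N$ can achieve, for any $\varepsilon>0$,

$$|y(t)-\tilde y(t)|\le\varepsilon\quad\text{for every input and every }t\in[0,T].\tag{3}$$

They then ask what such a network has learned. For a pendulum with $n=N=2$, they conjecture that the learned trajectories are continuous deformations of the true ones and reproduce their self-crossings [1, Sec. 4.1.3]. They also interpret training as the implicit construction of a map from $x$ to $X$, and they test their models well beyond the training horizon [1, Sec. 4.3].

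The difficulty in justifying these ideas is that (3) gives no control on the regularity of $f$ and $g$. As $\varepsilon\to0$, the networks may grow, oscillate and have no convergent subsequence.

### 1.1. Uniqueness of exact realizations

Minimal linear systems with the same input-output map differ by a linear change of variables [2]. Sussmann [3] and Jakubczyk [4] proved nonlinear counterparts. These require equal input-output maps and minimality of both systems. Perturbation bounds are known when both systems are linear [5].

### 1.2. Approximate identifiability and long-time bounds

Approximate identifiability of learned representations has been proved under near-isometry or bi-Lipschitz assumptions [6,7], and for Gaussian latent variables [8]. Without restrictions, close predictions need not give linearly similar representations [9]. Kvalheim and Sontag [10] bound the latent dimension of autoencoders by the Borsuk–Ulam theorem and construct latent dynamics on covering spaces. We use both ideas below.

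For stable systems, there exist networks that are accurate for all times [11]. Error bounds for a given latent model instead rest on Lipschitz or contraction estimates for that model [12,13].

### 1.3. Original contributions and outline

Theorem 1 is a stable form of the uniqueness theorem for minimal realizations, for systems with an attracting equilibrium and a minimal linearization. It recovers the state at the optimal rate $O(\varepsilon)$, and the equation with an $O(\varepsilon)$ integrated residual. All constants depend on the HF model alone. For the pendulum it proves the conjecture of [1], for transversal crossings and sufficiently accurate models.

For contracting systems, the theorem also turns accuracy on a finite interval into accuracy for all times, provided that $n=N$ and the trajectory stays away from the boundary of the reachable set. No stability of the learned model is assumed. The reason is topological: a model with no spare dimension is trapped among the states that it already visits in short experiments.

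Theorem 2 extends state recovery and long-time accuracy to $n\ll N$, under a steering hypothesis. To our knowledge, no earlier result gives these conclusions from (3) without quantitative assumptions on the learned model.

Sec. 2 states the results. Sec. 3 prepares the topological tools, and Sec. 4 contains the proofs. Sec. 5 gives applications and counterexamples.

## 2. Comparing the two models

### 2.1. Setting

Inputs take values in a compact convex set $U\subset\mathbb R^{N_u}$. The maps $F,G$ are $C^1$, and $F$ is $L$-Lipschitz in $X$. As in [1], $f$ and $g$ are continuous, and $f$ is Lipschitz in $x$ uniformly in $u$, with an arbitrary constant. The flows $\Phi^u_t$ of (1) and $\phi^u_t$ of (2) are thus homeomorphisms.

An *experiment* $p$ is a measurable input on an interval $[0,|p|]$. We denote its final states by $X(p)$ and $x(p)$, and concatenation by $p*q$. The distance between experiments is the difference of their durations plus the $L^1$ distance of their extensions by zero. By dominated convergence and Gronwall's lemma, $X(p)$ and $x(p)$ are continuous in $p$. In particular, (3) for continuous inputs implies (3) for measurable ones.

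Let $\mathcal O$ be the set of all reachable states $X(p)$, and let $\mathcal R$ be its closure. Both are forward invariant. We fix a nonempty set $U'\subset U$ of input values to be used in long simulations. Throughout, (3) holds with some $\varepsilon>0$.

### 2.2. Recovery of the full state

We consider the following assumptions on the HF model.

- (A1) **Minimality at rest:** $X_0=0$, $0\in\operatorname{int}U$, $F(0,0)=0$, and the linearization of (1) at $(0,0)$ is controllable and observable.
- (A2) **Return to rest:** $\mathcal R$ is compact, and the zero-input flow $\Phi^0_t$ tends to $0$ uniformly on $\mathcal R$ as $t\to\infty$.
- (A3) **Contraction:** there are $M,\lambda>0$ such that $|\Phi^u_tX-\Phi^u_tX'|\le Me^{-\lambda t}|X-X'|$ for all $X,X'\in\mathcal R$, $t\ge0$ and $U'$-valued $u$.

Under (A1) the set $\mathcal O$ is open, as we show in Sec. 4.4.

**Theorem 1.** *Assume (A1) and (A2). There are $S,\varepsilon_0,C>0$, depending only on the HF model, such that every model (2) satisfying (3) with $T>S$ and $\varepsilon\le\varepsilon_0$ has the following properties.*

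*(i) Its dimension satisfies $n\ge N$.*

*(ii) There is a smooth $D:\mathbb R^n\to\mathbb R^N$ such that, for every input and all $0\le t_1\le t\le T-S$,*

$$|D(x(t))-X(t)|\le C\varepsilon,\qquad \int_{t_1}^{t}\big|\nabla D(x)f(x,u)-F(D(x),u)\big|\,dt'\le C\varepsilon\,(1+t-t_1).$$

*(iii) If $n=N$, there is a homeomorphism $h$ of $\mathbb R^N$ such that, for every input,*

$$|h(x(t))-X(t)|\le C\varepsilon\qquad(0\le t\le T-S).$$

*(iv) Assume also (A3), and let $K\subset\mathcal O$ be compact. There are $T_K,\varepsilon_K,C'>0$, independent of the learned model, such that if $n=N$, $T\ge T_K$ and $\varepsilon\le\varepsilon_K$, then*

$$|h(x(t))-X(t)|+|\tilde y(t)-y(t)|\le C'\varepsilon$$

*for every $U'$-valued input and every $t\in[0,\infty)$ with $X([0,t])\subset K$.*

### 2.3. Models with fewer states

We now drop (A1)–(A3) and let $N$ be arbitrary. Fix $\tau\in(0,T)$. For $X,X'\in\mathcal R$, write $X\sim X'$ if

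$$|G(\Phi^u_tX)-G(\Phi^u_tX')|\le2\varepsilon\quad\text{for all inputs }u\text{ and all }t\in[0,\tau].$$

For a function $\psi$ of the HF state, define its *ambiguity* and its *accumulated ambiguity* by

$$\delta_\psi=\sup_{X\sim X'}|\psi(X)-\psi(X')|,\qquad 
\Delta_\psi=\sum_{i\ge0}\ \sup\,|\psi(\Phi^u_tX)-\psi(\Phi^u_tX')|.$$

The $i$-th supremum is over $X\sim X'$, $U'$-valued $u$, and $t\in[i\tau,(i+1)\tau]$.

Let $\Psi:\mathbb R^N\to\mathbb R^n$ be a continuous vector of features, with as many components as (2) has states. A *steering map* on an open set $\Omega\subset\mathbb R^n$ is a continuous family of experiments $s(z)$, $z\in\Omega$, with $\Psi(X(s(z)))=z$. Put

$$\Omega_r=\{z:\bar B(z,r)\subset\Omega\}.$$

An experiment is *linked within* a set $A$ if it can be joined to some $s(z)$ by a path $(p_\mu)$ of experiments with $|p_\mu|\le T-\tau$ and $\Psi(X(p_\mu))\in A$. For example, any continuation of $s(z)$ is linked within $A$ as long as the features stay in $A$ and the duration is at most $T-\tau$. These notions involve only the HF model.

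**Theorem 2.** *Let $\delta>0$ satisfy $\delta\ge\delta_\Psi$, and let $s$ be a steering map on $\Omega$ with durations at most $T-\tau$. Every model (2) satisfying (3) has the following properties, where $c_n\ge2$ depends only on $n$.*

*(i) If $p$ is linked within $\Omega_{2\delta}$, then $x(p)=x(s(z))$ for some $z$ with $|z-\Psi(X(p))|\le\delta$.*

*(ii) There is a continuous injection $j:\Omega_{c_n\delta}\to\mathbb R^n$ such that, for every $p$ linked within $\Omega_{3c_n\delta}$, the state $x(p)$ lies in the image of $j$ and*

$$|j^{-1}(x(p))-\Psi(X(p))|\le2c_n\delta.$$

*(iii) Suppose that the durations of $s$ are at most $T-2\tau$ and that the empty experiment is linked within $\Omega_{2\delta}$. Then*

$$|\tilde y(t)-y(t)|\le\varepsilon+\Delta_G$$

*for every $U'$-valued input and every $t\in[0,\infty)$ such that $\Psi(X([0,t]))\subset\Omega_{2\delta+\Delta_\Psi}$.*

**Remark 1.** Features of small ambiguity always exist. In the spirit of predictive states [14], fix an input $v$ and orthonormal functions $w_1,\dots,w_n$ in $L^2((0,\tau),dt/\tau)$, and set

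$$\Psi_i(X)=\frac1\tau\int_0^\tau G(\Phi^v_tX)\cdot w_i(t)\,dt.\tag{4}$$

Bessel's inequality gives $\delta_\Psi\le2\varepsilon$.

Suppose also that the HF model has fading memory: $|G(\Phi^u_tX)-G(\Phi^u_tX')|\le\omega(t)$ for all $X,X'\in\mathcal R$ and all inputs, with $\omega$ nonincreasing. Put $\bar\omega=\sum_{i\ge1}\omega(i\tau)$. Then $\Delta_\Psi\le2\varepsilon+2\bar\omega$ and $\Delta_G\le2\varepsilon+\bar\omega$. The long-time bound in (iii) is therefore at most $3\varepsilon+\bar\omega$, whatever $n$ and $N$ are.

## 3. Maps with small fibers

A continuous map $k$ on a subset of $\mathbb R^n$ is a *$\delta$-map* if $k(z)=k(z')$ implies $|z-z'|\le\delta$. Ferry [15] proved that maps of manifolds with sufficiently small fibers can be deformed to homeomorphisms. We need a local version in every dimension, with linear dependence on $\delta$. We derive it by standard methods of controlled topology, using the Brouwer degree [16] and three published results.

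**(T1) The $\alpha$-approximation theorem** ([17–19]; see [20, Thm. 4.7] for this statement in all dimensions). Let $\Sigma$ be a closed topological $n$-manifold with a metric. A map $P:\Sigma'\to\Sigma$ is a *$\theta$-equivalence* if there are a map $E:\Sigma\to\Sigma'$ and homotopies from $PE$ and $EP$ to the identities, such that the tracks of the first and the $P$-images of the tracks of the second have diameter less than $\theta$. For every $\eta>0$ there is $\theta>0$ such that every $\theta$-equivalence from a closed $n$-manifold to $\Sigma$ is within $\eta$ of a homeomorphism.

**(T2) Extension of small embeddings** ([21, Thm. 5.1]). Let $K\subset O\subset\mathbb R^n$, with $K$ compact and $O$ open, and let $\eta>0$. Every continuous injection $O\to\mathbb R^n$ sufficiently close to the inclusion agrees on $K$ with a homeomorphism of $\mathbb R^n$ that is within $\eta$ of the identity.

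**(T3) The generalized Schoenflies theorem** [22]. A continuous injection of an open ball of $\mathbb R^n$ into $\mathbb R^n$ agrees, on any smaller concentric closed ball, with a homeomorphism of $\mathbb R^n$.

### 3.1. Two elementary lemmas

**Lemma 1.** *Let $\xi,\psi$ be continuous maps from a compact metric space into Euclidean spaces. Suppose that $\xi(a)=\xi(b)$ implies $|\psi(a)-\psi(b)|\le\delta$. For every $\delta'>\delta$ there is a smooth compactly supported $P$ with $|P\circ\xi-\psi|\le\delta'$.*

**Proof.** By compactness there is $r>0$ such that $|\xi(a)-\xi(b)|<r$ implies $|\psi(a)-\psi(b)|\le\delta'$. Cover the image of $\xi$ by finitely many balls $B(\xi(a_i),r)$. Take a subordinate smooth partition of unity $(\chi_i)$ on that image, and put $P=\sum_i\chi_i\psi(a_i)$. $\square$

**Lemma 2.** *Let $k:\bar B(z,r)\to\mathbb R^n$ be a $\delta$-map on a ball of $\mathbb R^n$, with $r>\delta\ge0$. The component of $k(z)$ in $\mathbb R^n\setminus k(\partial B(z,r))$ is contained in $k(B(z,r))$.*

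**Proof.** We follow the classical proof of invariance of domain. The homotopy

$$v\mapsto k\Big(z+\frac{v}{1+\mu}\Big)-k\Big(z-\frac{\mu v}{1+\mu}\Big),\qquad0\le\mu\le1,$$

has no zero on $|v|=r$, since the two arguments differ by $v$. It joins $k(z+\cdot)-k(z)$ to an odd map. By Borsuk's theorem, the degree of $k$ is odd at $k(z)$, and hence on the whole component. $\square$

Let $k:\Omega\to\mathbb R^n$ be continuous. An *$\eta$-chart* for $k$ on an open set $A\subset\Omega$ is a continuous injection $j:A\to\mathbb R^n$ with $j(z)\in k(\Omega\cap B(z,\eta))$ for all $z\in A$. If $k$ is an $\eta$-map and $\bar B(z,4\eta)\subset A$, then

$$k(B(z,\eta))\subset j(B(z,4\eta)).\tag{5}$$

Indeed, the left side is connected, contains $j(z)$ and misses $j(\partial B(z,4\eta))$, so Lemma 2 applies to $j$.

### 3.2. A local chart

**Lemma 3.** *For every $n$ and $\eta\in(0,1)$ there is $\theta>0$ such that every $\theta$-map $k:\bar B(0,3)\to\mathbb R^n$ has an $\eta$-chart on $B(0,1)$.*

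**Proof.** If $n=1$, the difference $k(z+2\theta)-k(z)$ has constant sign, so linear interpolation on the grid $2\theta\mathbb Z$ gives a $3\theta$-chart. Let $n\ge2$ and let $\theta$ be small. The letter $c$ denotes constants depending only on $n$.

*Step 1: the degree is $\pm1$.* By Lemma 1 and Sard's theorem, there is a smooth $P:\mathbb R^n\to\mathbb R^n$, having $0$ as a regular value, with $|P(k(z))-z|<2\theta$ for all $z$. Let $W$ be the component of $k(0)$ in the complement of $k(\partial B(0,3))$. By connectedness and Lemma 2,

$$k(B(0,3-\theta))\subset W\subset k(B(0,3)).$$

Also $|P|>3-2\theta$ on $\partial W$. The product formula, summed over the bounded components $W'$ of the same complement, gives

$$1=\deg(Pk,B(0,3),0)=\sum_{W'}\deg(k,B(0,3),W')\deg(P,W',0).$$

If a term is nonzero, $W'$ contains a zero of $P$ of the form $k(z)$. Then $|z|<2\theta$, so $W'=W$. Hence $k$ has degree $\pm1$ over $W$.

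*Step 2: small preimages contract.* For $|a|\le2$, put

$$W_r=W(a,r)=\{x\in W:|P(x)-a|<r\}.$$

For $r\le3/4$ we have

$$k^{-1}(W_r)\subset B(a,r+2\theta),\qquad k(\bar B(a,r))\subset W_{r+2\theta}.\tag{6}$$

We claim that

$$W_r\hookrightarrow W_{r+c\theta}\ \text{ is null-homotopic for } r\le1/2.\tag{7}$$

The map $k:k^{-1}(W_r)\to W_r$ is proper and has degree $\pm1$ over every point. By Poincaré duality it is onto in homology. By (6), its composition with the inclusion into $W_{r+4\theta}$ factors through a ball. Therefore $W_r$ lies in one component of $W_{r+4\theta}$, and this inclusion is zero on $H_i$ for $i\ge1$. We use this fact twice in the universal coefficient sequence, first for the Hom term and then for the Ext term. It gives

$$H^i(W_{r+8\theta};\Pi)\to H^i(W_r;\Pi)\ \text{ is zero for }i\ge2\text{ and every abelian group }\Pi.\tag{8}$$

Next let $A=\bar B(a,r+4\theta)$. Let $Y$ be the universal cover of the component of $W_{r+6\theta}$ containing $k(A)$, and lift $k$ to $\tilde k:A\to Y$. For $x\in W_r$, the degree $\pm1$ of $k$ at $x$ is the sum of the degrees of $\tilde k$ at the finitely many points of $\tilde k(A)$ above $x$. These points lie in the connected set $\tilde k(B(a,r+2\theta))$, which misses $\tilde k(\partial A)$. Their degrees are thus equal, so there is exactly one such point. It depends continuously on $x$, because $\tilde k(A)$ is compact. Hence $W_r\hookrightarrow W_{r+6\theta}$ factors through the simply connected space $Y$.

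Apply this with $r+8n\theta$ in place of $r$. The obstruction to lifting a map from the $(i-1)$-connected cover of $Y$ to its $i$-connected cover lies in $H^i(\,\cdot\,;\pi_iY)$. By (8), it vanishes after the radius is decreased by $8\theta$. Doing this for $i=2,\dots,n$, we factor $W_r\to Y$ through an $n$-connected space. Since $W_r$ is a polyhedron of dimension $n$, (7) follows.

*Step 3: a small homotopy.* Triangulate $W(0,2)$ so that $P$ varies by less than $\theta$ on each simplex $\sigma$. Prescribe the inclusion on $\sigma\times\{0\}$ and $kP$ on $\sigma\times\{1\}$, and extend over $\sigma\times[0,1]$ by induction on $\dim\sigma$. At each stage the boundary of this cell is mapped into a set $W(a,c\theta)$ with $a\in P(\sigma)$. By (7), it can be filled after enlarging $c$. We obtain a homotopy $H$ with values in $W$ such that

$$H_0(x)=x,\qquad H_1(x)=k(P(x)),\qquad|P(H_\mu(x))-P(x)|\le c\theta.$$

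*Step 4: passage to spheres.* Collapse $\{|z|\ge2\}\subset\mathbb R^n$ to a point $*$. This gives a topological sphere $\Sigma$, with quotient map $q$ and the quotient metric. On $S^n=\mathbb R^n\cup\{\infty\}$, define $\bar P=qP$ on $W$ and $\bar P=*$ elsewhere. This map is continuous, and its image is $2\theta$-dense. We claim that

$$\bar P^{-1}(B(b,r))\hookrightarrow\bar P^{-1}(B(b,3r+c\theta))\ \text{ is null-homotopic for }b\in\Sigma,\ r\le1/8.\tag{9}$$

If $d(b,*)\ge r$, this follows from (7). Otherwise $B(b,r)\subset B(*,2r)$, and we put $\rho=2-2r$.

The zeros of $P$ in $W$ are finitely many and lie in one component of $W(0,5\theta)$. A diffeomorphism supported in that component moves them into a small round ball. They are therefore contained in a closed disc $\mathbb D\subset W(0,5\theta)$ whose complement in $S^n$ is contractible. On this complement define

$$\chi(x)=\begin{cases}x,&x\notin W\text{ or }|P(x)|\ge\rho,\\ H_{(\rho-|P(x)|)/\theta}(x),&x\in W,\ \rho-\theta\le|P(x)|\le\rho,\\ k\big((\rho-\theta)P(x)/|P(x)|\big),&x\in W,\ |P(x)|\le\rho-\theta.\end{cases}$$

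The map $\chi$ is continuous, is the identity on $\bar P^{-1}(B(*,2r))$, and takes values in $\bar P^{-1}(B(*,2r+c\theta))$. The inclusion in (9) thus factors through a contractible space.

*Step 5: conclusion.* Triangulate $\Sigma$ with mesh less than $\theta$. Send each vertex to a point whose $\bar P$-image is within $2\theta$ of it, and extend over successive skeleta by (9). This gives $E:\Sigma\to S^n$ with $\bar PE$ within $c\theta$ of the identity.

The induction of Step 3, with (9) in place of (7), joins $E\bar P$ to the identity by tracks whose $\bar P$-images have diameter at most $c\theta$. It also joins $\bar PE$ to the identity by tracks of diameter at most $c\theta$, since a small ball of $\Sigma$ contracts in the concentric ball of triple radius. Hence $\bar P$ is a $c\theta$-equivalence.

For small $\theta<\eta/4$, (T1) gives a homeomorphism $\bar h:S^n\to\Sigma$ within $\eta/2$ of $\bar P$. Put $j=\bar h^{-1}q$ on $B(0,1)$. Then $j(z)\in W$ and $|P(j(z))-z|\le\eta/2$. Writing $j(z)=k(w)$, we obtain $|w-z|<\eta$. $\square$

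### 3.3. Gluing the charts

**Proposition 1.** *There is $c_n\ge2$ with the following property. For every open $\Omega\subset\mathbb R^n$, every $\delta>0$ and every $\delta$-map $k:\Omega\to\mathbb R^n$, there is a continuous injection $j:\Omega_{c_n\delta}\to\mathbb R^n$ with*

$$k(z)\in j(B(z,c_n\delta))\qquad\text{for all }z\in\Omega_{2c_n\delta}.$$

**Proof.** We glue with (T2), in the manner of Cheeger and Kister [23]. Put $\ell=1/(8\sqrt n)$ and $Q(a,r)=\{z:|z-a|_\infty<r\ell\}$. Consider the points $a\in\ell\mathbb Z^n\cap\Omega_3$, and give them $m=6^n$ colors according to their residues modulo $6\ell$. Fix radii $2=r_0>\dots>r_m=1$. Let $A_i$ be the union of the cubes $Q(a,r_i)$ of colors $1,\dots,i$, with $A_0=\emptyset$.

We show by induction on $i$ that, for every $\eta>0$, there is $\theta=\theta(n,i,\eta)>0$ such that every $\theta$-map on $\Omega$ has an $\eta$-chart on $A_i$. We may assume $3\eta<\ell$.

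Let $\eta'<\eta/2$. For small $\theta\le\eta'$, the induction hypothesis gives an $\eta'$-chart $j$ on $A_{i-1}$. Lemma 3 gives an $\eta'$-chart $j_b$ on $B(b,1)$ for each $b$ of color $i$. Let $A'$ be the union of the cubes $Q(a,r_i)$ of colors less than $i$, and put

$$K_b=\overline{A'}\cap\bar Q(b,3)\ \subset\ O_b=A_{i-1}\cap Q(b,4).$$

By (5), $j_b^{-1}j$ is defined on $O_b$ and is within $4\eta'$ of the inclusion. Up to translation, only finitely many pairs $(K_b,O_b)$ can occur, whatever $\Omega$ is. We can therefore choose $\eta'=\eta'(n,i,\eta)$ so that (T2) gives homeomorphisms $J_b$, within $\eta/2$ of the identity, with $j_bJ_b=j$ on $K_b$.

Define $j'=j$ on $A'$ and $j'=j_bJ_b$ on $Q(b,r_i)$. The cubes $Q(b,3)$ are disjoint. Hence $j'$ is well defined and continuous on $A_i$, and it equals $j_bJ_b$ on $A_i\cap Q(b,3)$. Moreover, $j'(z)\in k(\Omega\cap B(z,\eta))$.

If $j'(z)=j'(z')$, then $|z-z'|<3\eta<\ell$. The two points then lie both in $A'$ or both in one cube $Q(b,3)$, so $z=z'$. This completes the induction.

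Now take $\eta=1/2$, with a corresponding $\theta_n\le1/2$. Since $A_m\supset\Omega_4$, every $\theta_n$-map has an $\eta$-chart $j$ on $\Omega_4$. By (5), $k(z)\in j(B(z,2))$ for $z\in\Omega_8$. Rescaling the domain gives the statement with $c_n=4/\theta_n$. $\square$

## 4. Proofs of the main results

Let $\Gamma$ be the closure of $\{(x(p),X(p)):|p|\le T-\tau\}$, which is compact. By (3) and continuity, $|g(\phi^u_tx)-G(\Phi^u_tX)|\le\varepsilon$ for $(x,X)\in\Gamma$, all inputs $u$ and $t\le\tau$. Therefore

$$(x,X),(x,X')\in\Gamma\quad\Longrightarrow\quad X\sim X'.\tag{10}$$

### 4.1. Recovery of the equation

By (10) and Lemma 1, a quantity of small ambiguity can be read from $x$. The error of this reading may oscillate rapidly. We remove the oscillation with a storage function in the sense of Willems [24], an idea that also underlies sub-actions in ergodic optimization [25].

**Proposition 2.** *Let $\psi\in C^1(\mathbb R^N;\mathbb R)$, and put $\psi'(X,u)=\nabla\psi(X)\cdot F(X,u)$. Let $a>\delta_\psi$, $b>\sup_{u\in U}\delta_{\psi'(\cdot,u)}$ and $T>\tau+1$. There is a smooth $D:\mathbb R^n\to\mathbb R$ such that, for every input, the error $e(t)=D(x(t))-\psi(X(t))$ satisfies*

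$$|e(t)|\le2a,\qquad\int_{t_1}^{t}|\dot e|\le4a+(14a+4b)(t-t_1)\qquad(0\le t_1\le t\le T-\tau-1).$$

**Proof.** Lemma 1, applied on $\Gamma$ and on $\Gamma\times U$, gives smooth compactly supported functions $P,Q$ with

$$|P(x)-\psi(X)|\le a,\qquad|Q(x,u)-\psi'(X,u)|\le b\qquad\text{for }(x,X)\in\Gamma,\ u\in U.$$

Put $\beta=b+6a$ and

$$J(x,v,t)=P(\phi^v_tx)-\int_0^t\big[Q(\phi^v_rx,v(r))+\beta\big]dr,\qquad V(x)=\sup_{v,\ 0\le t\le1}J(x,v,t).$$

The functions $J(\cdot,v,t)$ have a common Lipschitz constant, so $V$ is Lipschitz.

Define $\Gamma'$ like $\Gamma$, with durations at most $T-\tau-1$, and let $Z$ be its projection to $\mathbb R^n$. A pair of trajectories starting from $(x,X)\in\Gamma'$ stays in $\Gamma$ for one unit of time. Hence

$$J(x,v,t)\le\psi(X)+a-6at,\qquad J(x,v,0)\ge\psi(X)-a.$$

It follows that $|V(x)-\psi(X)|\le a$, and that $J(x,v,t)\le V(x)-a$ for $t\ge1/2$. On an open neighborhood $O$ of $Z$, the supremum can thus be restricted to $t\le1/2$.

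Let $x\in O$, let $u\in U$ be constant, and let $r>0$ be small. Concatenating inputs gives

$$V(x)\ge V(\phi^u_rx)-\int_0^r\big[Q(\phi^u_{r'}x,u)+\beta\big]dr'.$$

Consequently $\nabla V\cdot f\le Q+\beta$ for all $u$, at every point of $O$ where $V$ is differentiable. The gradient of $V$ is bounded, and $f,Q$ are uniformly continuous on compact sets. A sufficiently fine mollification $D$ of $V$ therefore satisfies

$$|D-V|\le a,\qquad\nabla D\cdot f\le Q+\beta+a\qquad\text{on }Z\times U.$$

Along every trajectory, $|e|\le2a$ and $\dot e\le7a+2b$. Integrating the identity $|\dot e|=2\max(\dot e,0)-\dot e$ concludes the proof. $\square$

### 4.2. From short experiments to long ones

**Proposition 3.** *Let $\mathcal S$ be a set of experiments of duration at most $T'\le T-2\tau$ that contains the empty experiment. Let $\Psi$ be a function of the HF state, and let $A$ be a set with the following renewal property: if $p\in\mathcal S$ is followed by an input $v$ of duration $\tau$ during which $\Psi(X)$ stays in $A$, then $x(p*v)\in x(\mathcal S)$.*

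*Let $u$ be $U'$-valued, and let $t\ge0$ satisfy $\bar B(\Psi(X(t')),\Delta_\Psi)\subset A$ for all $t'\le t$. Then there is an experiment $p$ with $|p|\le T'+\tau$ such that*

$$x(p)=x(t),\qquad|\psi(X(p))-\psi(X(t))|\le\Delta_\psi\quad\text{for every }\psi.$$

**Proof.** For $i\tau\le t$ we construct $p_i\in\mathcal S$ with $x(p_i)=x(i\tau)$, starting from the empty experiment. Let $X^i$ be the HF trajectory driven by $u$ on $[i\tau,\infty)$ with $X^i(i\tau)=X(p_i)$. Thus $X^0=X$.

Suppose that $p_0,\dots,p_i$ have been chosen, and let $1\le l\le i$. The experiments $p_l$ and $p_{l-1}*u|_{[(l-1)\tau,l\tau]}$ lead to the same learned state. By (10), $X^l(l\tau)\sim X^{l-1}(l\tau)$. For $t'\in[i\tau,(i+1)\tau]$ it follows that

$$|\psi(X^i(t'))-\psi(X(t'))|\le\sum_{l=1}^i|\psi(X^l(t'))-\psi(X^{l-1}(t'))|\le\Delta_\psi,$$

since the $l$-th term is bounded by the term of index $i-l$ in $\Delta_\psi$.

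If $(i+1)\tau\le t$, the choice $\psi=\Psi$ shows that $\Psi(X^i)$ stays in $A$ on this interval. The renewal property then gives $p_{i+1}$. Otherwise, take $p=p_i*u|_{[i\tau,t]}$. $\square$

### 4.3. Proof of Theorem 2

Put $k(z)=x(s(z))$. By (10), for $|p|\le T-\tau$,

$$x(p)=k(z)\quad\Longrightarrow\quad|z-\Psi(X(p))|\le\delta.\tag{11}$$

In particular, $k$ is a $\delta$-map.

(i) Let $(p_\mu)_{\mu\in[0,1]}$ be a linking path starting in $s(\Omega)$, and let $I=\{\mu:x(p_\mu)\in k(\Omega)\}$. Then $0\in I$.

By (11), the corresponding points $z$ lie within $\delta$ of a compact curve in $\Omega_{2\delta}$. They therefore lie in a compact subset of $\Omega$, so $I$ is closed. They also lie in $\Omega_\delta$. By Lemma 2, each such $k(z)$ is interior to $k(\Omega)$, so $I$ is open. Hence $I=[0,1]$, and (11) gives the estimate.

(ii) Take $j$ from Proposition 1. The point $z$ given by (i) lies in $\Omega_{2c_n\delta}$, so $x(p)=k(z)\in j(B(z,c_n\delta))$. The estimate follows because $c_n+1\le2c_n$.

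(iii) Let $\mathcal S$ consist of $s(\Omega)$ and the empty experiment. By (i), it has the renewal property with $A=\Omega_{2\delta}$. For the experiment $p$ given by Proposition 3,

$$|\tilde y(t)-y(t)|\le|g(x(p))-G(X(p))|+|G(X(p))-G(X(t))|\le\varepsilon+\Delta_G.\qquad\square$$

### 4.4. Proof of Theorem 1

By controllability, there are continuous inputs $v_1,\dots,v_N$ on $[0,1]$ whose endpoints under the linearized system form a basis. Apply the inverse function theorem to $\xi\mapsto X(\sum_i\xi_iv_i)$. This gives a steering map $s_0$ for $\Psi=\mathrm{id}$ on a ball $\Omega=B(0,\rho)$. Its experiments have duration $1$, and $s_0(0)$ is the zero input.

By observability, the $C^1$ map $X\mapsto G(\Phi^0_\cdot X)\in C([0,1])$ has an injective derivative at $0$. After decreasing $\rho$, there is thus $\kappa$ such that

$$|X-X'|\le\kappa\max_{0\le t\le1}|G(\Phi^0_tX)-G(\Phi^0_tX')|\qquad(X,X'\in\Omega).$$

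By (A2), choose $\sigma\ge1$ with $\Phi^0_\sigma(\mathcal R)\subset B(0,\rho/4)$. Put $\tau=\sigma+1$ and $S=2\tau$. The inverse of $\Phi^0_\sigma$ is $e^{L\sigma}$-Lipschitz, so

$$X\sim X'\quad\Longrightarrow\quad|X-X'|\le\delta:=2\kappa e^{L\sigma}\varepsilon.\tag{12}$$

Choose $\varepsilon_0$ so that $3c_N\delta\le\rho/4$ whenever $\varepsilon\le\varepsilon_0$.

(i) By (10) and (12), $x\circ s_0$ is a $\delta$-map. If $n<N$, the Borsuk–Ulam theorem gives two antipodal points of $\partial B(0,\rho/2)$ with the same image. This contradicts $\delta<\rho$.

(ii) Apply Proposition 2 to each coordinate of $X$, with $a=2\delta$ and $b=(L+1)\delta$. Then use $|F(D(x),u)-F(X,u)|\le L|D(x)-X|$.

(iii) For $|p|\le T-S$, let $p^+$ be $p$ followed by the zero input for time $\sigma$. We join $s_0(0)$ to $p^+$ in two stages. First lengthen the zero input from duration $1$ to duration $\sigma$. Then follow the path $\mu\mapsto(p|_{[0,\mu]})^+$, $0\le\mu\le|p|$. All durations are at most $T-\tau$, and all final HF states lie in $B(0,\rho/4)\subset\Omega_{3c_N\delta}$.

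Theorem 2(ii) therefore gives a single injection $j$ such that, for every such $p$,

$$\phi^0_\sigma(x(p))=j(z)\quad\text{for some }z\text{ with }\ |z-\Phi^0_\sigma(X(p))|\le2c_N\delta.$$

In particular $|z|<\rho/2$. By (T3), $j$ agrees on $\bar B(0,\rho/2)$ with a homeomorphism $\bar j$ of $\mathbb R^N$. The homeomorphism

$$h=(\Phi^0_\sigma)^{-1}\circ\bar j^{-1}\circ\phi^0_\sigma$$

satisfies $|h(x(p))-X(p)|\le2c_Ne^{L\sigma}\delta$.

(iv) Let $p$ be an experiment with flow map $\Phi_p$. Then $z\mapsto s_0(\Phi_p^{-1}z)*p$ is a steering map near $X(p)$. In particular, $\mathcal O$ is open.

Choose $r>0$ so that the closed $r$-neighborhood $A$ of $K$ lies in $\mathcal O$. By compactness there are $r',T'>0$ such that each ball $\bar B(z,r')$, $z\in A$, lies in the domain of a steering map with durations at most $T'$. Put $T_K=T'+\tau+S$. By (A3) and (12),

$$\Delta_{\mathrm{id}}\le\frac{M\delta}{1-e^{-\lambda\tau}}.$$

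Choose $\varepsilon_K\le\varepsilon_0$ so that $\Delta_{\mathrm{id}}\le r$ and $2C\varepsilon\le r'$ whenever $\varepsilon\le\varepsilon_K$.

Let $\mathcal S$ be the set of all experiments of duration at most $T'$. To check the renewal property, suppose that $|p|\le T'+\tau$ and $z=X(p)\in A$. Let $s$ be a steering map as above on $\bar B(z,r')$. By (iii), the map

$$\zeta\mapsto h(x(p))+\zeta-h(x(s(\zeta)))$$

sends this ball into itself. By Brouwer's theorem it has a fixed point $\zeta$. Since $h$ is injective, $x(p)=x(s(\zeta))\in x(\mathcal S)$.

Proposition 3 now gives $x(t)=x(p)$ for some $p$ with $|p|\le T-S$ and $|X(p)-X(t)|\le\Delta_{\mathrm{id}}$. We conclude by (iii), by (3), and by the Lipschitz continuity of $G$ on $\mathcal R$. $\square$

## 5. Test cases

### 5.1. Test case 1: Nonlinear pendulum

The pendulum of [1, Sec. 4.1] starts at rest and obeys

$$\ddot\vartheta+3\dot\vartheta=u_2\cos\vartheta+(u_1-2)\sin\vartheta,\qquad y=\sin\vartheta,\qquad U=[-1,1]^2.$$

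**Proposition 4.** *The pendulum satisfies (A1) and (A2). For every $\nu\in[0,1)$ it satisfies (A3) with $U'=\nu U$, and all trajectories with $U'$-valued inputs stay in one compact subset of $\mathcal O$.*

**Proof.** The linearization $\ddot\vartheta+3\dot\vartheta+2\vartheta=u_2$, $y=\vartheta$, is controllable and observable. With $w=\dot\vartheta+\frac32\vartheta$, the equation becomes

$$\dot\vartheta=-\tfrac32\vartheta+w,\qquad\dot w=-\tfrac32w+\beta,\qquad\beta=\tfrac94\vartheta+u_2\cos\vartheta+(u_1-2)\sin\vartheta.$$

For $|\vartheta|\le\pi/4$ we have $|\beta|\le\frac94|\vartheta|-\sin|\vartheta|+\cos\vartheta\le9\pi/16$. The box $|\vartheta|\le\pi/4$, $|w|\le3\pi/8$ is therefore invariant.

In this box, for $u\in\nu U$,

$$\sqrt2(1-\nu)\le\tfrac94-\partial_\vartheta\beta\le\sqrt{10}.$$

Thus $|\partial_\vartheta\beta|\le m^2$ for some $m\in(0,3/2)$. Differences of trajectories decay at rate $3/2-m$ in the norm $\max(m|\vartheta|,|w|)$. This proves (A3), and the case $\nu=0$ gives (A2).

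Finally, consider a trajectory with a $\nu U$-valued input, ending at time $t$. By inserting an initial rest we may assume $t\ge1$. On $[t-1,t]$, add to $\vartheta$ the cubic with zero initial value and slope and with prescribed final data of size at most $r$. Since $\cos\vartheta\ge1/\sqrt2$, the new curve is produced by changing $u_2$ by $O(r)$. This is admissible for some $r>0$ depending only on $\nu$. Hence $B(X(t),r)\subset\mathcal O$, and $\mathcal O$ is bounded. $\square$

Every sufficiently accurate two-state model therefore has the phase portrait of the pendulum on $[0,T-S]$, up to one homeomorphism and an error $C\varepsilon$. If $T$ is large enough and $\varepsilon$ small enough, depending on $\nu$, it is $O(\varepsilon)$-accurate for all times and all $\nu U$-valued inputs.

The crossing conjecture follows. Suppose that the input is continuous and that $X(t_1)=X(t_2)$, with $0<t_1<t_2<T-S$ and linearly independent velocities. Then $(t,t')\mapsto X(t)-X(t')$ has a nondegenerate zero at $(t_1,t_2)$. The map $(t,t')\mapsto h(x(t))-h(x(t'))$ is within $2C\varepsilon$ of it. For $\varepsilon$ small enough, depending on the crossing, a degree argument gives a zero at distance $O(\varepsilon)$. Since $h$ is injective, the learned trajectory intersects itself exactly. Conversely, $x(t)=x(t')$ with $t,t'\le T-S$ implies $|X(t)-X(t')|\le2C\varepsilon$.

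### 5.2. Test case 2: Large linear systems

Let $F,G$ be linear, with $X_0=0$, $0\in U$ and $T>2\tau$. Take the features (4) with $v=0$. Let $\Omega$ be the interior of the convex set $\{\Psi(X(p)):|p|=T-2\tau\}$.

Affine interpolation of inputs over small simplices gives local steering maps. A partition of unity combines them into a steering map $s$ on all of $\Omega$. Every experiment with $|p|\le T-2\tau$ and $z=\Psi(X(p))\in\Omega$ is linked within $\{z\}$: insert an initial rest of growing duration, and then follow the segment to $s(z)$.

For these experiments, Theorem 2 holds with $\delta=2\varepsilon$, and linking reduces to a condition on the distance of $z$ from $\partial\Omega$. The $w_i$ may be chosen as the leading left singular functions of the finite-horizon Hankel operator. The features are then, up to scaling, the coordinates retained by the corresponding balanced truncation. Outside a boundary layer of width $6c_n\varepsilon$, every nonlinear $n$-state model satisfying (3) has learned these coordinates, up to a homeomorphism and an error $4c_n\varepsilon$. Neither constant depends on $N$.

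### 5.3. Test case 3: Limits of the results

**One spare state.** Append to (1) a clock $\dot\zeta=1$, $\zeta(0)=0$, and add $\max(\zeta-T,0)$ to one output. This model has $N+1$ states and is exact on $[0,T]$. Its trajectories never intersect themselves, and its error is unbounded even for the zero input.

**Return to rest.** Use polar coordinates $(r,\alpha)$ about a point of the plane at distance $2$ from $X_0$. Consider $\dot r=2-r+u_1$, $\dot\alpha=u_2$, $y=X$, with $U=[-1,1]^2$, cut off away from the invariant annulus $1\le r\le3$. This system satisfies (A1), and the model with state $(r,\alpha)\in\mathbb R^2$ is exact. For $u_2=1$ the learned trajectory is injective, whereas the HF trajectory can cross itself transversally. By the argument of Sec. 5.1, Theorem 1(iii) fails without (A2).

**The rate and the margin.** Take $\dot X=-X+u$, $y=X$, $U=[-1,1]$. The model $\dot x=-(1+\varepsilon)x+u$, $\tilde y=x$, $x_0=0$ has error at most $\varepsilon$. The input equal to $1$ on $[0,1]$ and to $-e^{-1-\varepsilon}$ on $(1,2]$ gives

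$$x(2)=x(0),\qquad X(2)-X(0)=(1-e^{-1})(e^{-1}-e^{-1-\varepsilon}).$$

No decoder can therefore have error $o(\varepsilon)$. Moreover, experiments of duration at most $T$ visit only $|X|\le1-e^{-T}$, and an exact model can be altered freely outside this interval. The restriction to a compact set $K$ in Theorem 1(iv) is thus necessary.

## 6. Conclusions and perspectives

Under (A1) and (A2), a sufficiently accurate model of minimal order has learned the hidden state up to a change of variables. The non-uniqueness identified in [1, Remark 1] is then, up to $O(\varepsilon)$, the only one. Under (A3), such a model also extrapolates to all times away from the boundary of the reachable set. This gives a reason to keep the number of states small that is independent of computational cost: a spare state can act as a clock.

The results have two limitations. Condition (3) concerns all inputs, so it does not follow from a small error on a finite training set alone. Theorem 2 is informative only when the region in which the features can be steered is wide compared with their ambiguity. We have not verified this for the PDE test cases of [1].

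Two questions remain open. Our proof gives no explicit value of $c_n$, although parts (i) and (iii) of Theorem 2 do not involve it. We also do not know whether the decoder $D$ and the homeomorphism $h$ of Theorem 1 can be chosen to coincide.
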